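\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Orthogonal Decomposition of Tensor Trains by Pseudoinverses}
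\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Halaseh, Muller, and Robeva: a generic tensor train with symmetric orthogonally decomposable carriages can be decomposed whenever the ranks of the carriages first decrease and then increase. The original proof passes from one carriage to the next by solving a matrix completion problem. We show that no completion is needed. The relevant slice of the tensor is a product $\bM=\bA\bB$ of symmetric matrices, the factor $\bA$ is given up to scale by an explicit formula, and the vectors of the next carriage are eigenvectors of $\bM^\dagger\bA$. This gives a simpler algorithm under the same hypotheses. The same factorization also gives a brief proof that the original algorithm is correct. We end with an extension to other rank sequences and two open problems.
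\end{abstract}

{\small Keywords: Tensor trains, Odeco tensors, Slice method, Jennrich's algorithm, Pseudoinverse

MSC2020 Subject Classification: 15A69, 15A09, 15A18}

\section{Introduction}

Writing a tensor as a shortest sum of rank-1 terms is NP-hard in general \cite{HL}, but several structured families can be decomposed efficiently. Symmetric orthogonally decomposable (odeco) tensors are handled by the tensor power method \cite{AGHKT}, or by Kolda's slice method \cite{Kolda}, which diagonalizes one generic slice. Tensors with linearly independent factors are handled by Jennrich's algorithm \cite{Harshman,LRA}, which diagonalizes the product of one slice with the pseudoinverse of another.

Halaseh, Muller, and Robeva \cite{HMR} obtained a larger family by placing a symmetric odeco tensor, called a carriage, at each vertex of a tensor train \cite{Oseledets}. Their theorem on trains of arbitrary length \cite[Theorem 2]{HMR} states that their algorithm recovers the ranks, vectors, and coefficients of a generic train satisfying the Decreasing Ranks Condition. Its proof rests on a procedure called kernel completion. A slice is partly symmetrized using the nullspace of a $\binom r2\times r$ matrix, and a missing block is then filled in by repeated Gaussian elimination with unknown entries. The procedure is run from both ends of the train, and since either run can return wrong vectors, the two outputs must be compared. Semnani and Robeva \cite{SR} later studied the equations satisfied by trains of length 2. We know of no other proof of the theorem for arbitrary length.

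In this paper we replace kernel completion by one identity. Suppose that $\bM=\bA\bB$, where $\bB$ is symmetric and $\rank\bM=\rank\bB$. If $\bB\by=\beta\by$ with $\beta\neq0$, then $\by$ lies in the row space of $\bM$, and so
$$\by=\bM^\dagger\bM\by=\beta\,\bM^\dagger\bA\by .$$
Thus the eigenvectors of $\bB$ can be found without reconstructing $\bB$. Moreover, a slice of smallest rank shows in advance how far to go from each end of the train, so there are no outputs to compare.

The identity is the mechanism behind Jennrich's algorithm, with the factor $\bA$ in place of a second slice. From \cite{HMR} we keep three ideas: factoring the slices in adjacent modes, using the symmetry of $\bB$ to determine $\bA$, and collecting the coefficients in a rank-1 tensor. In particular, formula \eqref{eq:ratio} below is a closed form of their symmetrizing step. Everything we use is proved here.

After fixing notation (cf.\ Section~\ref{sec:background}), we give the new algorithm and its proof, including the verification of all genericity conditions (cf.\ Section~\ref{sec:main}). Since \cite[Theorem 2]{HMR} is worded in terms of the original algorithm, we also prove it in that form (cf.\ Section~\ref{sec:kernel}). In Section~\ref{sec:remarks} we relax the condition on the ranks, and in Section~\ref{sec:conclusion} we pose two questions.

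\section{Background}\label{sec:background}

In this section we set up notation and write a train as a product of matrices.

\subsection{Tensors and Matrices}

We write $[n]=\{1,\dots,n\}$ and identify a tensor with its multilinear form. The Moore--Penrose pseudoinverse of $\bM$ is denoted by $\bM^\dagger$. We use only that $\rank\bM^\dagger=\rank\bM$ and that $\bM^\dagger\bM$ is the orthogonal projection onto the row space of $\bM$.

A property holds \textbf{generically} if it holds outside a Zariski-closed set of measure zero. Scalars and vectors carry Lebesgue measure, and orthonormal sets carry the orthogonally invariant measure.

\subsection{Symmetric Orthogonal Tensor Trains}

For $j\in[L]$, consider the \textbf{carriage}
$$\cX_j=\sum_{i=1}^{r_j}\lambda^j_i(\bx^j_i)^{\otimes3}.$$
Its \textbf{vectors} $\bx^j_i\in\R^n$ are orthonormal, its \textbf{coefficients} $\lambda^j_i$ are non-zero, and $r_j\in[n]$ is its \textbf{rank}. Let $\bX_j\in\R^{n\times r_j}$ have the vectors as its columns. Contracting one mode of $\cX_j$ with $\bu\in\R^n$ gives a symmetric matrix
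\begin{equation}\label{eq:swap}
\cX_j(\bu)=\sum_{i=1}^{r_j}\lambda^j_i\langle\bx^j_i,\bu\rangle\,\bx^j_i(\bx^j_i)^\top,
\qquad\text{which satisfies}\qquad \cX_j(\bu)\bw=\cX_j(\bw)\bu .
\end{equation}
The \textbf{tensor train generated by} $\cX_1,\dots,\cX_L$ is the $(L+2)$-tensor obtained by contracting each carriage with the next along one mode. Numbering its modes $0,\dots,L+1$, it is given by
\begin{equation}\label{eq:train}
\cT(\bu_0,\bu_1,\dots,\bu_{L+1})=\bu_0^\top\,\cX_1(\bu_1)\cdots\cX_L(\bu_L)\,\bu_{L+1}.
\end{equation}
Expanding the product gives the sum in \cite[equation (2)]{HMR}.

The tensor $\cT$ does not change if we reorder the terms of a carriage, negate a pair $(\lambda^j_i,\bx^j_i)$, or multiply the carriages by scalars whose product is 1. To \textbf{recover} the vectors and coefficients means to find them up to these operations, as in the output of \cite[Algorithm 2]{HMR}.

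\section{Decomposition of Symmetric Orthogonal Trains of Length $L\geq1$}\label{sec:main}

In this section we solve the following problem under the rank condition of \cite{HMR}.

\begin{problem}
Let $\cT$ be as in \eqref{eq:train}, with generic orthonormal sets and generic coefficients. From $\cT$ alone, recover the rank, vectors, and coefficients of every carriage.
\end{problem}

\begin{definition}
The \textbf{Decreasing Ranks Condition (DRC)} holds if $r_1\geq\dots\geq r_t\leq\dots\leq r_L$ for some $t\in[L]$.
\end{definition}

The solution has four steps, and pseudocode is given in Algorithm~\ref{alg}.
\begin{enumerate}
\item Form one slice of $\cT$ for each pair of adjacent modes.
\item Cut the train at a slice of smallest rank.
\item Move from each end to the cut, solving one eigenvalue problem per carriage.
\item Read off the coefficients by evaluating $\cT$ at the vectors.
\end{enumerate}

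\textbf{Step 1: Factoring the slices}

Fix $\bv\in\R^n$. For $0\leq j\leq L$, let
$$\bM_j=\cT(\bv,\dots,\bv,\cdot,\cdot,\bv,\dots,\bv)\in\R^{n\times n},$$
where modes $j$ and $j+1$ are left free. Define symmetric matrices by $\bA_0=\bB_{L+1}=\bI$ and, for $j\in[L]$,
$$\bA_j=\cX_j(\bA_{j-1}\bv)=\sum_i\alpha^j_i\,\bx^j_i(\bx^j_i)^\top,\qquad
\bB_j=\cX_j(\bB_{j+1}\bv)=\sum_i\beta^j_i\,\bx^j_i(\bx^j_i)^\top .$$
By \eqref{eq:swap} and induction,
$$\bA_j\bu=\cX_j(\bu)\cX_{j-1}(\bv)\cdots\cX_1(\bv)\bv,\qquad
\bB_j\bw=\cX_j(\bw)\cX_{j+1}(\bv)\cdots\cX_L(\bv)\bv .$$
So \eqref{eq:train} says that $\bu^\top\bM_j\bw=(\bA_j\bu)^\top(\bB_{j+1}\bw)$, that is,
\begin{equation}\label{eq:factor}
\bM_j=\bA_j\bB_{j+1},\qquad 0\leq j\leq L.
\end{equation}
The next lemma lists all that we need from genericity.

\begin{lemma}\label{lem:generic}
For a generic train and generic $\bv$, the following hold.
\begin{enumerate}
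\item[(a)] For $j\in[L-1]$, no minor of $\bX_j^\top\bX_{j+1}$ is zero.
\item[(b)] For $j\in[L]$, the numbers $\alpha^j_1,\dots,\alpha^j_{r_j}$ are distinct and non-zero, and so are $\beta^j_1,\dots,\beta^j_{r_j}$.
\item[(c)] For $j\in[L-1]$, no entry of $\bX_{j+1}^\top\bA_j\bX_{j+1}$ or of $\bX_j^\top\bB_{j+1}\bX_j$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims assert that finitely many polynomials do not vanish, so it suffices to prove them almost everywhere.

A minor in (a) has the form $\det(\mathbf U^\top\mathbf W)$, where $\mathbf U$ and $\mathbf W$ consist of columns of $\bX_j$ and $\bX_{j+1}$. The analytic function $\mathbf Q\mapsto\det(\mathbf U^\top\mathbf Q\mathbf W)$ on the connected group $SO(n)$ equals $\pm1$ when $\mathbf Q$ maps the range of $\mathbf W$ onto that of $\mathbf U$. Hence it is non-zero almost everywhere, and (a) follows by invariance of the measure.

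Now fix vectors satisfying (a), and fix $\bv$ orthogonal to none of them. Unrolling the definition gives
$$\alpha^j_{i_j}=\sum_{i_1,\dots,i_{j-1}}\lambda^1_{i_1}\cdots\lambda^j_{i_j}\,\langle\bx^1_{i_1},\bv\rangle\prod_{h<j}\langle\bx^h_{i_h},\bv\rangle\langle\bx^h_{i_h},\bx^{h+1}_{i_{h+1}}\rangle .$$
As polynomials in the $\lambda$'s, the $\alpha^j_1,\dots,\alpha^j_{r_j}$ are non-zero and no two share a monomial, so they are linearly independent. Each $\alpha^j_i$, each difference of two of them, and, by (a), each entry of $\bX_{j+1}^\top\bA_j\bX_{j+1}$ is a non-trivial linear combination of these polynomials. It is therefore non-zero for almost all coefficients. Reversing the train gives the claims for $\beta$ and $\bB$.
\end{proof}

These properties are unaffected by reordering the terms of a carriage or changing their signs. So once the vectors of a carriage are found, we may call them $\bx^j_1,\dots,\bx^j_{r_j}$.

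\textbf{Step 2: Cutting the train}

Put $r_0=r_{L+1}=n$. By \eqref{eq:factor} and Lemma~\ref{lem:generic}(a),(b),
\begin{equation}\label{eq:rank}
\rank\bM_j=\min(r_j,r_{j+1}),\qquad 0\leq j\leq L.
\end{equation}
Choose $k$ for which $\rank\bM_k$ is smallest. Then the sequence $r_0,\dots,r_{L+1}$ attains its minimum at $k$ or at $k+1$. In either case the DRC gives
\begin{equation}\label{eq:cut}
r_0\geq r_1\geq\dots\geq r_k\qquad\text{and}\qquad r_{k+1}\leq\dots\leq r_L\leq r_{L+1}.
\end{equation}

\textbf{Step 3: Finding the vectors}

\begin{proposition}\label{prop:key}
Let $\bA=\sum_{i=1}^r\alpha_i\bx_i\bx_i^\top$ and $\bB=\sum_{i=1}^s\beta_i\by_i\by_i^\top$, where $\{\bx_i\}$ and $\{\by_i\}$ are orthonormal sets, all $\alpha_i$ and $\beta_i$ are non-zero, and the $\beta_i$ are distinct. Let $\bM=\bA\bB$.
\begin{enumerate}
\item[(i)] If $\rank\bM=s$, then the unit eigenvectors of $\bM^\dagger\bA$ with non-zero eigenvalue are exactly $\pm\by_1,\dots,\pm\by_s$.
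\item[(ii)] If $\bx_1^\top\bB\bx_i\neq0$ for all $i\in[r]$, then
\begin{equation}\label{eq:ratio}
\frac1{\alpha_1}\bA=\sum_{i=1}^r\frac{\bx_i^\top\bM\bx_1}{\bx_1^\top\bM\bx_i}\,\bx_i\bx_i^\top .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The row space of $\bM$ lies in that of $\bB$ and has the same dimension, so it contains every $\by_i$. Hence
\begin{equation}\label{eq:key}
\by_i=\bM^\dagger\bM\by_i=\beta_i\,\bM^\dagger\bA\by_i .
\end{equation}
Since $\bM^\dagger\bA$ has rank at most $s$, its range is spanned by the $\by_i$. Every eigenvector with non-zero eigenvalue lies in this range, on which the matrix is diagonal with distinct eigenvalues $1/\beta_i$.

(ii) The numerator is $\alpha_i\bx_i^\top\bB\bx_1$, the denominator is $\alpha_1\bx_1^\top\bB\bx_i$, and $\bB$ is symmetric.
\end{proof}

We now find the vectors of $\cX_1,\dots,\cX_k$ by induction. Let $j\in[k]$, and suppose that we know a non-zero multiple of $\bA_{j-1}$. This is so for $j=1$, because $\bA_0=\bI$. By \eqref{eq:rank} and \eqref{eq:cut}, the slice $\bM_{j-1}=\bA_{j-1}\bB_j$ has rank $r_j$, so part (i) yields $r_j$ and the vectors of $\cX_j$. If $j<k$, then part (ii), applied to $\bM_j=\bA_j\bB_{j+1}$, yields a non-zero multiple of $\bA_j$, and the induction continues. The remaining hypotheses of the proposition hold by Lemma~\ref{lem:generic}(b),(c).

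The reversed train has slices $\bM_L^\top,\dots,\bM_0^\top$. By the second half of \eqref{eq:cut}, the same argument applied to it yields the ranks and vectors of $\cX_L,\dots,\cX_{k+1}$.

\textbf{Step 4: Reading off the coefficients}

In \eqref{eq:train}, take $\bu_j=\bx^j_{i_j}$ for $j\in[L]$, together with $\bu_0=\bu_1$ and $\bu_{L+1}=\bu_L$. Then $\cX_j(\bu_j)=\lambda^j_{i_j}\bu_j\bu_j^\top$, so we can compute
\begin{equation}\label{eq:R}
\cR_{i_1\dots i_L}:=\frac{\cT(\bu_0,\dots,\bu_{L+1})}{\prod_{j=1}^{L-1}\langle\bu_j,\bu_{j+1}\rangle}=\lambda^1_{i_1}\cdots\lambda^L_{i_L}.
\end{equation}
The denominator is non-zero by Lemma~\ref{lem:generic}(a). Rescale the carriages, by factors whose product is 1, so that $\lambda^2_1=\dots=\lambda^L_1=1$. Then
\begin{equation}\label{eq:coef}
\lambda^1_i=\cR_{i1\dots1},\qquad
\lambda^j_i=\frac{\cR_{1\dots i\dots1}}{\cR_{1\dots1}}\quad\text{for } j\geq2,\text{ with } i \text{ in position } j.
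\end{equation}

Together, the four steps prove the following result.

\begin{theorem}\label{thm:main}
Let $L\geq1$, and let $\cT$ be generated by the carriages $\cX_j=\sum_{i=1}^{r_j}\lambda^j_i(\bx^j_i)^{\otimes3}$, $j\in[L]$, with generic coefficients and generic orthonormal sets in $\R^n$. If the DRC holds, then Algorithm~\ref{alg} recovers the rank, vectors, and coefficients of every carriage.
\end{theorem}

\begin{algorithm}[ht]
\caption{Decomposition of a Symmetric Orthogonal Train by Pseudoinverses}\label{alg}
\textbf{Input:} a generic symmetric orthogonal train $\cT$ of length $L\geq1$ for which the DRC holds

\textbf{Output:} the rank, vectors, and coefficients of every carriage
\begin{algorithmic}[1]
\State $\bM_0,\dots,\bM_L\gets$ the slices of $\cT$ at a generic $\bv\in\R^n$
\State $k\gets$ an index minimizing $\rank\bM_k$
\State $\bA\gets\bI$
\For{$j=1,\dots,k$}
  \State $\bx^j_1,\dots,\bx^j_{r_j}\gets$ unit eigenvectors of $\bM_{j-1}^\dagger\bA$, one for each non-zero eigenvalue
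  \State \textbf{if} $j<k$ \textbf{then} $\bA\gets$ the right side of \eqref{eq:ratio} with $\bM=\bM_j$ and $\bx_i=\bx^j_i$
\EndFor
\State Run lines 3--7 on $\bM_L^\top,\dots,\bM_0^\top$, with $L-k$ in place of $k$, to get the vectors of $\cX_L,\dots,\cX_{k+1}$
\State Compute the coefficients from \eqref{eq:R} and \eqref{eq:coef}
\end{algorithmic}
\end{algorithm}

\section{Correctness of the Kernel Completion Algorithm}\label{sec:kernel}

In this section we deduce from \eqref{eq:factor} and Lemma~\ref{lem:generic} that the original algorithm \cite[Algorithm 2]{HMR} is also correct. We first recall it in our notation.\footnote{We follow the text of \cite[Section 4]{HMR}, in which the known rows are copied into the columns for every $r$; the pseudocode there does this only for $r>1$. We also take a pass to stop if one of its steps has no solution.}

A left-to-right pass starts from the list of eigenvectors of $\bM_0$ with non-zero eigenvalue. For $j=1,\dots,L-2$, let $\bX\in\R^{n\times r}$ hold the list for $\cX_j$. With $\bM_j$ formed at a fresh generic $\bv$, the pass proceeds as follows.
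\begin{enumerate}
\item It chooses a non-zero diagonal matrix $\bD$ such that $\bD\bX^\top\bM_j\bX$ is symmetric.
\item It builds a symmetric matrix $\bS$ with $\bX^\top\bS=\bD\bX^\top\bM_j$. In an orthonormal basis extending $\bX$, this prescribes the first $r$ rows and columns. Each later row is filled in so that Gaussian elimination makes it zero, that is, so that it lies in the span of the first $r$ rows.
\item It takes the eigenvectors of $\bS$ with non-zero eigenvalue as the list for $\cX_{j+1}$. If there are more than $r$ of them, it stops and leaves this list and all later ones empty.
\end{enumerate}
A second pass runs from right to left. For each interior carriage the longer of its two lists is kept, or either one in case of a tie. The coefficients are found by rank-1 alternating least squares (ALS) on $\cR$.

\textbf{One completion}

The end lists are correct, since $\bM_0=\bB_1$ and $\bM_L=\bA_L$. Suppose that $\bX=\bX_j$ and $r_j\geq r_{j+1}$, and write $\bB=\bB_{j+1}$. By \eqref{eq:factor}, we have $\bX^\top\bM_j=\diag(\alpha^j_i)\bX^\top\bB$. Since $\bX^\top\bB\bX$ is symmetric with no zero entry, the admissible $\bD$ are exactly those with $\bD\diag(\alpha^j_i)=c\bI$ for some $c\neq0$. The prescribed rows and columns are then those of $c\bB$.

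By Lemma~\ref{lem:generic}(a), $\rank\bX^\top\bB=\rank\bB$. Hence the first $r$ rows of $c\bB$ span its row space, and, as $\bB$ is symmetric, a vector in this space is determined by its first $r$ coordinates. Each later row therefore has exactly one admissible filling, namely the corresponding row of $c\bB$. So $\bS=c\bB$, and the next list is correct by Lemma~\ref{lem:generic}(b).

\textbf{The two passes}

Let $m=\min_{j\in[L]}r_j$. By the DRC, the indices $j\in[L]$ with $r_j=m$ form an interval $\{a,\dots,b\}$. By the above, the first pass is correct for $j\leq b$ and the second for $j\geq a$. Lists never grow along a pass, so for $j>b$ the first pass offers at most $m<r_j$ vectors, and the correct list is kept. The case $j<a$ is symmetric.

\textbf{The coefficients}

An ALS update replaces the $j$-th factor by the contraction of $\cR$ with the other factors, divided by the product of their squared norms. By \eqref{eq:R}, from a generic start this is a non-zero multiple of $(\lambda^j_i)_i$, and the last update of the first round makes the product of the factors equal to $\cR$. We have thus proved the theorem in its original form.

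\begin{theorem}[{\cite[Theorem 2]{HMR}}]
Under the hypotheses of Theorem~\ref{thm:main}, the kernel completion algorithm recovers the rank, vectors, and coefficients of every carriage.
\end{theorem}

\section{Remarks on the Rank Condition}\label{sec:remarks}

Identity \eqref{eq:key} also applies to some trains for which the DRC fails. Suppose that $1<j<L$, $r_{j-1}\geq r_j$, and $r_{j+1}\geq2$. Let $\bM'$ be defined like $\bM_{j-1}$, but with a second generic vector $\bw$ in mode $j+1$. As in Step 1, $\bM'=\bA_{j-1}\cX_j(\bB_{j+1}\bw)$, so \eqref{eq:key} gives
$$\bM_{j-1}^\dagger\bM'=\sum_{i=1}^{r_j}\frac{\langle\bB_{j+1}\bx^j_i,\bw\rangle}{\langle\bB_{j+1}\bx^j_i,\bv\rangle}\,\bx^j_i(\bx^j_i)^\top .$$
Since $r_{j+1}\geq2$, Lemma~\ref{lem:generic}(a),(b) shows that the vectors $\bB_{j+1}\bx^j_i$ are non-zero and pairwise non-parallel. The displayed eigenvalues are therefore distinct and non-zero for generic $\bw$, and we obtain the vectors of $\cX_j$ without knowing any other carriage. This is Jennrich's algorithm applied to modes $j-1$, $j$, and $j+1$.

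Consequently, a generic train can be recovered whenever all ranks are at least 2 and $r_j\leq\max(r_{j-1},r_{j+1})$ for $1<j<L$. Indeed, by \eqref{eq:rank} the larger of $\rank\bM_{j-1}$ and $\rank\bM_j$ equals $r_j$, and we apply the formula above or its mirror image accordingly. The end carriages come from $\bM_0$ and $\bM_L$, and the coefficients from Step 4. For example, this covers the ranks $(2,5,5,2)$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that a generic symmetric orthogonal train satisfying the DRC can be decomposed with one eigenvalue problem per carriage and no matrix completion (Section~\ref{sec:main}). The same factorization of the slices proves that the algorithm of \cite{HMR} is correct (Section~\ref{sec:kernel}).

The DRC is not necessary for recovery (Section~\ref{sec:remarks}), but some condition on the ranks is: a train with ranks $(1,r,1)$ is a tensor of rank at most 1, whatever the value of $r$.

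\begin{problem}
For which sequences $(r_1,\dots,r_L)$ does a generic symmetric orthogonal train determine its carriages up to scale?
\end{problem}

Our results concern exact data. The experiments in \cite[Section 7.2]{HMR} show that kernel completion is sensitive to noise, and we have not studied how Algorithm~\ref{alg} compares.

\begin{problem}
When the ranks are known and $\cT$ is perturbed, how does the error of Algorithm~\ref{alg}, with truncated pseudoinverses, grow with $L$?
\end{problem}

\end{document}
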